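\documentclass[12pt,letterpaper,notitlepage]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage{setspace}
\begin{document}

\title{Simple Proofs of Sufficiency and Consistency for Stratified Link-Tracing Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The sufficiency theorem of \citet{Vincent2017} for stratified link-tracing sampling is proved without computing a likelihood or using the factorization theorem. Consistency of the accompanying population size estimator is derived from one short covariance bound, which replaces four variance expansions. The growth condition originally given for consistency is shown to be too weak, and is replaced by one that is necessary and sufficient.
\end{abstract}

\section{Introduction}

The size of a hidden population can be estimated from the nominations made by a sample of its members. \citet{Frank1994} did this for a Bernoulli initial sample, and \citet{Vincent2017} allowed the selection and tracing probabilities to vary over strata. The latter strategy rests on two results. Its theorem states that the data remain sufficient when the wave in which each unit entered is forgotten, provided the initial sample size in each stratum is kept. The other result is the consistency of a moment estimator of population size. Simpler, self-contained proofs of both are given here.

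The presentation differs from the original in three respects: 1) sufficiency is obtained by conditioning in two steps, so that no selection probability is evaluated; 2) consistency is obtained without splitting the links into cases by stratum or by the selection status of the nominee, which removes the four expansions that make up the original supplement; and 3) the exact condition for consistency is identified. The original sufficiency proof is already brief, and what is saved there is its one calculation. Most of the saving in length is in the consistency proof.

The ingredients are classical. Sufficiency of the unordered sample for a population of known size is treated by \citet{Basu1969} and, for adaptive designs, by \citet{Thompson1996}. For unknown size, the closest work besides \citet{Vincent2017} is \citet{VT2017}, where the probabilities of all sample reorderings are written out and their common factor is cancelled. Those two papers rely on the same two features of the design as this one, namely the symmetry of the initial sample and the observation of out-degrees. The view of a sufficient statistic as one from which the data can be regenerated appears in \citet{Halmos1949}. The covariance bound is the usual second moment argument \citep[Chapter 4]{Alon2016}, which \citet[Theorem 1]{Klusowski2018} apply to subgraph counts under Bernoulli sampling. \citet{Khan2017} also study the unstratified estimator as a ratio of three counts.

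\section{Sampling Design}

A population $U$ of $N$ units is divided into strata $U_1,\dots,U_K$ of sizes $\underline{N}=(N_1,\dots,N_K)$. Unit $i$ has a response $z_i$, and $\bar z$ is the population mean. Write $y_{i,j}=1$ if $i$ nominates $j$ or $i=j$, write $y_{i,j}=0$ otherwise, and put $y_i^{k+}=\sum_{j\in U_k}y_{i,j}$. A \textit{link} is an ordered pair $(i,j)$ of distinct units with $y_{i,j}=1$. None of these quantities is random.

Each unit $i\in U_k$ receives an indicator $x_i$ that equals one with probability $\alpha_k$, and $\underline{\alpha}=(\alpha_1,\dots,\alpha_K)$. Each link from $U_l$ to $U_k$ receives a coin that shows heads with known probability $\beta_{l,k}$. All indicators and coins are independent. The initial sample is $S_0=\{i:x_i=1\}$, and $n_{0k}=|S_0\cap U_k|$. A link is \textit{traced} if it starts in $S_0$ and its coin shows heads. The final sample $S$ consists of $S_0$ and the ends of the traced links. This is the design of \citet{Vincent2017}, with the coins tossed in advance.

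Put $t_i=0$ on $S_0$ and $t_i=1$ on $S\setminus S_0$. The data are
\[
D_0=\{i,\ y_i^{k+},\ y_{i,j},\ z_i,\ t_i:\ i,j\in S,\ k=1,\dots,K\},
\]
where the label of a sampled unit is understood to show its stratum.

\section{Estimation}

\subsection{Population Size Estimation}

Let $L_k$ be the set of links that end in $U_k$, and consider the three counts
\begin{align}
n_{0k}=\sum_{j\in U_k}x_j,\qquad T_k=\sum_{(i,j)\in L_k}x_i,\qquad R_k=\sum_{(i,j)\in L_k}x_ix_j.
\label{counts}
\end{align}
In the notation of \citet{Vincent2017}, $R_k=\sum_l r_{l,k}$ and $T_k=\sum_l(r_{l,k}+s_{l,k})$. The estimators of that paper are therefore
\[
\hat N_k=\frac{n_{0k}T_k}{R_k},\qquad \hat N=\sum_{k=1}^K\hat N_k.
\]
Limits are taken along a sequence of populations and designs with $K$ fixed. As in the original, degrees are bounded: for some fixed $M\geq1$, no unit belongs to more than $M$ links. A size estimator is \textit{consistent} if it is defined with probability tending to one and its ratio to the true size tends to one in probability. Set $\mu_k=E[R_k]$.

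\textbf{Proposition:} If $\mu_k\to\infty$, then $\hat N_k$ is consistent for $N_k$. If this holds for every $k$, then $\hat N$ is consistent for $N$.

\textbf{Proof:} Since $E[n_{0k}]=\alpha_kN_k$ and $E[R_k]=\alpha_kE[T_k]$, whenever $R_k>0$,
\begin{align}
\frac{\hat N_k}{N_k}=\frac{n_{0k}}{E[n_{0k}]}\cdot\frac{T_k}{E[T_k]}\cdot\frac{E[R_k]}{R_k}.
\label{ratio}
\end{align}
All three means diverge, because $\mu_k\leq E[T_k]$ and $\mu_k\leq\alpha_k|L_k|\leq M\alpha_kN_k$. By Claim 1 of the supplementary materials, each count $X$ in Expression \ref{counts} satisfies $Var(X)\leq 2M\,E[X]$. Chebyshev's inequality gives $X/E[X]\to1$ in probability, so $P(R_k>0)\to1$ and Expression \ref{ratio} tends to one. Finally, $\hat N/N$ is a weighted average of the $K$ ratios $\hat N_k/N_k$.\ \ \ $\Box$

\citet{Vincent2017} asserts consistency under bounded degrees, $\alpha_k\to0$ and $\alpha_kN_k\to\infty$. The Proposition covers every case in which that assertion is true. Indeed, if $\alpha_k\to0$ and $\mu_k$ is bounded along a subsequence, then by Claim 2 of the supplementary materials $\hat N_k$, and with it $\hat N$, is undefined with probability bounded away from zero along that subsequence.

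Such cases do occur under the original assumptions. Take one stratum, let the network be a cycle of reciprocated links, and let $\alpha_1=N^{-2/3}$. Then $\alpha_1N\to\infty$, but $P(R_1>0)\leq\mu_1=2N^{-1/3}\to0$.

In practice the estimator is stabilized by adding fixed positive constants to the three counts and subtracting a constant from the result. The Proposition is unaffected, as all three means diverge. The counterexample also survives, since the stabilized estimator is there of order at most $N^{2/3}$ in probability.

\subsection{Population Mean Estimation}

Suppose that every $\mu_k\to\infty$. By the Proposition, $\hat p_k=\hat N_k/\hat N$ satisfies $\hat p_k-N_k/N\to0$ in probability. Suppose also that $N_k^{-1}\sum_{i\in U_k}z_i^2\leq B$ for a fixed $B$, and let $\bar z_k$ and $\bar z_{0k}$ be the mean responses in $U_k$ and $S_0\cap U_k$. The variable $\sum_{i\in U_k}x_iz_i/(\alpha_kN_k)$ has the bounded mean $\bar z_k$ and variance at most $B/(\alpha_kN_k)\to0$. Dividing it by $n_{0k}/(\alpha_kN_k)$ shows that $\bar z_{0k}-\bar z_k\to0$ in probability. Hence $\sum_k\hat p_k\bar z_{0k}-\bar z\to0$ in probability as well.

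\section{Sufficiency Result}

No degree bound or limit is involved in this section. The \textit{reduced data} are
\[
D_R=\{i,\ y_i^{k+},\ y_{i,j},\ z_i,\ n_{0k}:\ i,j\in S,\ k=1,\dots,K\}.
\]
Let $\theta$ collect all of the unknowns: the population with its strata, links and responses, and $\underline{\alpha}$. Sufficiency means that, for each value $d$, the distribution of $D_0$ given $D_R=d$ is the same for all $\theta$ under which $d$ has positive probability.

\textbf{Theorem} \citep{Vincent2017}\textbf{:} The reduced data are sufficient for $\theta$, and in particular for $(\underline{N},\underline{\alpha},\bar z)$.

\textbf{Proof:} Let $d$ have positive probability, with final sample $V$ and initial sample sizes $m_k$. Given $d$, the only part of $D_0$ left undetermined is $S_0$. As the population is fixed, conditioning on $D_R=d$ amounts to conditioning first on
\[
C=\{S_0\subseteq V \text{ and } n_{0k}=m_k \text{ for all } k\}
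\]
and then on $S=V$.

Units of the same stratum are selected symmetrically. So, given $C$, the set $S_0$ is a stratified simple random sample from $V$ with sizes $m_k$, and the coins are unaffected. Whether $S=V$ depends only on which links inside $V$ are traced and on whether any link leaving $V$ is traced. Now $d$ lists the links inside $V$, and it gives the number
\begin{align}
y_i^{k+}-\sum_{j\in V\cap U_k}y_{i,j}
\label{exits}
\end{align}
of links from each $i\in V$ to $U_k\setminus V$. Thus, given $C$, the joint distribution of $S_0$ and the indicator of $S=V$ is determined by $d$ and the known $\beta_{l,k}$. The same is then true of the distribution of $S_0$ given both $C$ and $S=V$.\ \ \ $\Box$

The proof also says how to regenerate the data from $d$. Draw a stratified simple random sample from $V$ with sizes $m_k$, and toss the coins on its links, using Expression \ref{exits} for those that leave $V$. Accept the draw if the resulting final sample is exactly $V$, and otherwise start again. For any estimator that is defined on all samples, the Rao-Blackwellized version is its expectation over an accepted draw.

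For example, take one stratum with tracing probability $\beta>0$, and let $V=\{a,b\}$ and $m_1=1$. Suppose that $a$ and $b$ nominate each other and that the only link leaving $V$ starts at $b$. The draws $\{a\}$ and $\{b\}$ are accepted with probabilities $\beta$ and $\beta(1-\beta)$. Their Rao-Blackwell weights are therefore $1/(2-\beta)$ and $(1-\beta)/(2-\beta)$, whatever $N$ and $\alpha_1$ may be.

\section{Discussion}

The sufficiency proof uses no formula for the tracing probabilities, only the fact that tracing from a subset of $V$ can be simulated from $d$. It therefore also applies when each initial unit traces a simple random sample of a known number of its links (or all of them, if it has fewer), a variant that \citet{Vincent2017} raises for future work. The acceptance probability of the regeneration procedure can be very small, so it is not offered as a replacement for Markov chain resampling in large samples.

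The Proposition does not require the $\alpha_k$ to tend to zero, so it allows nominations from a certainty stratum, whose own size is observed exactly. Its proof bounds the relative error of $\hat N_k$ by $O_p(\mu_k^{-1/2})$. Nominations from other strata increase $\mu_k$ and so improve this bound.

\section{Supplementary Materials}

\textbf{Claim 1:} Each count $X$ in Expression \ref{counts} satisfies $Var(X)\leq 2M\,E[X]$.

\textbf{Proof:} Write $X=\sum_eI_e$ as in Expression \ref{counts}. Each term has at most two factors $x_i$, and each $x_i$ occurs in at most $M$ terms. So $I_e$ shares a factor with at most $2M$ terms $I_f$, itself included. For these, $Cov(I_e,I_f)\leq E[I_eI_f]\leq E[I_e]$, and for all others the covariance is zero. Sum over $e$ and $f$.\ \ \ $\Box$

\bigskip

The second claim is used only to show that the hypothesis of the Proposition cannot be weakened.

\textbf{Claim 2:} If $\alpha_k\leq1/2$, then $P(R_k=0)\geq4^{-\mu_k}$.

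\textbf{Proof:} Call an event in finitely many independent Bernoulli variables decreasing if it is preserved when ones are changed to zeros. The inequality of \citet{Harris1960} states that the probability of an intersection of decreasing events is at least the product of their probabilities; see also \citet[Chapter 6]{Alon2016}. For $e=(i,j)\in L_k$, the event $x_ix_j=0$ is decreasing, and it fails with probability $q_e\leq\alpha_k\leq1/2$. By convexity, $4^{-q}\leq1-q$ for $0\leq q\leq1/2$. Therefore
\[
P(R_k=0)\geq\prod_{e\in L_k}(1-q_e)\geq4^{-\sum_eq_e}=4^{-\mu_k}.\ \ \ \Box
\]

\end{document}
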